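# Counting Survivors: A Short Proof of Anytime-Valid False-Alarm Control for SAVER

Claude

*Autonomous unpublished manuscript*

## Abstract

SAVER monitors a stream of knowledge edits with a betting process driven by sampled risk estimates. Its main theorem states that, while the conditional risk stays below tolerance, this process is a nonnegative supermartingale and reaches $1/\alpha$ with probability at most $\alpha$. The original proof rests on an unbiasedness lemma and on Ville's inequality, which is usually derived by optional stopping. We prove the full theorem from the definitions. Writing the estimator as an affine combination gives the supermartingale property. A single chain of three inequalities then bounds the probability of *no* alarm from below. The argument introduces no stopping time or stopped process, and uses neither Markov's inequality nor any theorem about martingales. Its mirror image proves SAVER's detection-delay bound with the original constants.

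## 1 Introduction

Sequential knowledge editing changes a language model one fact at a time, and harmful updates can accumulate. SAVER (Anonymous, 2027) guards against this with a monitor $M_t$ that starts at $1$ and grows when the estimated editing risk exceeds a tolerance. We take its main result to be Theorem 3 of that paper, the anytime-valid guarantee that gives the method its name.

Guarantees of this kind follow an established pattern (Waudby-Smith & Ramdas, 2024; Xu et al., 2024; Timans et al., 2025): show that the monitor is a nonnegative supermartingale, then cite Ville (1939). However, the citation carries all of the uniformity in time. To make the proof complete, one normally defines the first alarm time, stops the process there, shows that stopping does not raise the mean above one, and applies Markov's inequality. This leads to our question:

*Can the guarantee be read directly from the one-step inequality, without stopping the monitor?*

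It can, by following the paths that have not yet raised an alarm. Let $A_t$ be the event of no alarm through time $t$, and write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The time-uniform part of the proof is

$$\Pr(A_t)\ge\mathbb E[1-\alpha M_t;A_t]\ge\mathbb E[1-\alpha M_t;A_{t-1}]\ge\mathbb E[1-\alpha M_{t-1};A_{t-1}]\ge\cdots\ge1-\alpha. \tag{1}$$

The integrand $1-\alpha M_t$ is nonpositive when an alarm occurs. Discarding the paths that raise an alarm can therefore only increase the integral, and those paths never need to be tracked again.

Our contributions are as follows:

- We prove SAVER's main theorem at full strength (Theorem 1), together with its extension to a grid of boundaries (Corollary 1).
- We obtain its detection-delay bounds by the same method (Theorem 2 and Corollary 2).
- We compare the argument with the shortest complete proofs known to us and identify the steps it removes (Section 4).

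The statements are SAVER's, and the maximal inequality behind them is Ville's. Our contribution concerns only the proof.

## 2 The Monitoring Framework

We recall the parts of SAVER that enter its guarantees. Fix a tolerance $\theta\in(0,1)$ and a minimum sampling rate $q_{\min}\in(0,1]$. Let $(\mathcal F_t)_{t\ge0}$ be the monitor's filtration, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Relations between random variables hold almost surely.

### 2.1 Sampled Risk Estimation

At a prediction-set boundary $\beta$, edit $t$ has risk $D_t(\beta)\in[0,1]$. We omit $\beta$ when it is fixed. The monitor chooses a proxy $\hat r_t\in[0,1]$ and a sampling rate $q_t\in[q_{\min},1]$, both $\mathcal F_{t-1}$-measurable. (SAVER states the measurability of $\hat r_t$ in its Lemma 1 and uses it in the proof of its Theorem 3.)

Given $\mathcal F_{t-1}$, the evaluation indicator $K_t$ is $\mathrm{Bernoulli}(q_t)$ and independent of $D_t$. The monitor observes the $\mathcal F_t$-measurable estimate $\tilde R_t=\hat r_t+(K_t/q_t)(D_t-\hat r_t)$. We write it as

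$$\tilde R_t=\rho_tD_t+(1-\rho_t)\hat r_t,\qquad \rho_t=K_t/q_t\in[0,1/q_{\min}]. \tag{2}$$

### 2.2 The Risk Monitor

Let $\lambda_{\max}=(1/q_{\min}-1+\theta)^{-1}$. For any $\mathcal F_{t-1}$-measurable sensitivities $\lambda_t\in[0,\lambda_{\max}]$, the monitor is

$$M_0=1,\qquad M_t=M_{t-1}B_t,\qquad B_t=1+\lambda_t(\tilde R_t-\theta). \tag{3}$$

The conditions of this section are assumed throughout. No independence across edits is required.

## 3 Theoretical Analysis

We first treat risk that stays below tolerance, and then risk that persistently exceeds it.

### 3.1 Anytime-Valid False-Alarm Control

**Theorem 1** (SAVER, Theorem 3). *Suppose $\mathbb E_{t-1}D_t\le\theta$ for every $t\ge1$. Then $(M_t)$ is a nonnegative supermartingale with $\mathbb EM_t\le1$, and for every $\alpha\in(0,1)$,*

$$\Pr\big(\exists t\in\mathbb N: M_t\ge\alpha^{-1}\big)\le\alpha.$$

*Proof.* See Appendix B.1. □

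SAVER runs one monitor for each candidate boundary, so it also needs a simultaneous bound.

**Corollary 1** (SAVER, Corollary 1). *Suppose the hypotheses of Theorem 1 hold at every $\beta$ in a finite grid $\mathcal G$. If $w_\beta>0$ and $\sum_{\beta\in\mathcal G}w_\beta\le1$, then*

$$\Pr\Big(\exists t\in\mathbb N,\ \exists\beta\in\mathcal G: M_t(\beta)\ge\frac1{\alpha w_\beta}\Big)\le\alpha.$$

*Proof.* See Appendix B.1.1. □

**Remark 1.** Each of the three inequalities in (1) uses one fact. The first uses nonnegativity, the second the definition of an alarm, and the third the supermartingale property. The original proof also establishes nonnegativity and the supermartingale property, so (1) replaces Ville's inequality with no extra preparation.

### 3.2 Detection under Excess Risk

**Theorem 2** (SAVER, Theorem 4). *Let $q_t=\min\{1,\max\{q_{\min},\hat r_t/\theta\}\}$. Fix $\alpha\in(0,1)$ and $t_0\ge1$ with $0<M_{t_0-1}<\alpha^{-1}$, and set $\tau=\inf\{t\ge t_0:M_t\ge\alpha^{-1}\}$. Suppose there are positive constants $\epsilon,\lambda_{\min},\bar\lambda,\bar v$ such that, for all $t\ge t_0$,*

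$$\mathbb E_{t-1}D_t\ge\theta+\epsilon,\qquad\lambda_{\min}\le\lambda_t\le\bar\lambda,\qquad\mathbb E_{t-1}\big[(\tilde R_t-\theta)^2\big]\le\bar v.$$

*Suppose also that $\bar\lambda\theta(2-q_{\min})\le\frac12$ and $\delta:=\lambda_{\min}\epsilon-\bar\lambda^2\bar v>0$. Then $\tau<\infty$ almost surely and, with $b=1+\bar\lambda(1/q_{\min}-\theta)$,*

$$\mathbb E[\tau-t_0+1\mid\mathcal F_{t_0-1}]\le\frac{\log\alpha^{-1}-\log M_{t_0-1}+\log b}{\delta}.$$

*Proof.* See Appendix B.2. □

**Corollary 2** (SAVER, Corollary 2). *In the setting of Theorem 2, every $h\ge1$ satisfies*

$$\Pr(\tau>t_0+h-1\mid\mathcal F_{t_0-1})\le\frac{\log\alpha^{-1}-\log M_{t_0-1}+\log b}{\delta h}.$$

*Proof.* See Appendix B.2.1. □

**Remark 2.** Both theorems follow by integrating a distance to the threshold over the paths with no alarm. For Theorem 1 the distance is $1-\alpha M_t$, which is nonpositive at the first alarm. For Theorem 2 it is $\log(b/(\alpha M_t))$, which is nonnegative there, so the inequalities run the other way.

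## 4 Comparison with Existing Proofs

Every proof of Theorem 1 must verify the supermartingale property, since it is part of the statement. Equation (2) does this in one display, with no separate lemma and no split on the value of $K_t$. Table 1 compares the work that remains once cited results are written out.

*Table 1: From the supermartingale property to the alarm bound. The passage to an infinite horizon is omitted in every row.*

| Route | Objects introduced | Steps required |
|---|---|---|
| Optional stopping (Ramdas & Manole, 2023, §4.1) | First crossing time and stopped process | Prove bounded optional stopping, then apply Markov's inequality |
| Stopped telescoping (de la Peña et al., 2026; Ming et al., 2026) | First crossing time and stopped value | Expand into increments, bound their means, then isolate the crossing event |
| Pathwise inequality (Gushchin, 2014) | Running maximum and a weighted sum of increments | Prove a deterministic inequality, then bound the mean of the sum |
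| Freezing or switching (Ville, 1939; Neveu, 1975) | A process altered from the first crossing onward | Show that it is again a supermartingale, then compare it with the alarm indicator |
| Backward induction (in the style of Dubins & Savage, 1965) | Conditional crossing probabilities for each start time and horizon | Prove a stronger conditional claim by induction with a case split |
| **Chain (1)** | **The no-alarm events** | **Iterate a comparison of integrals of $1-\alpha M_t$** |

The first four routes account for the paths that have already crossed and then extract the crossing probability from that account. The fifth strengthens the claim before proving it. Chain (1) does neither: it begins at the desired probability and ends at the desired bound. This is the sense in which it is simpler.

The gain is modest, because the classical proofs are already short. The routes are also algebraically related. In particular, $1-(1-\alpha M_t)\mathbf 1_{A_t}$ is the process obtained by switching $\alpha M_t$ to the constant $1$ at the first alarm. We therefore claim a more economical argument, not a new probabilistic principle. We have not seen the proof in the form (1), but cannot rule out that so elementary a rearrangement has appeared before.

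## 5 Conclusion

SAVER's false-alarm guarantee follows from the affine form (2) of its estimator and from one observation: the integral of $1-\alpha M_t$ over the paths with no alarm never decreases. Only basic properties of conditional expectation and continuity of probability are needed. A logarithmic integrand gives the detection-delay guarantee in the same way.

## References

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 23(4):1494–1505, 2013.

Anonymous. SAVER: Sequential anytime-valid editing risk-control in large language models. Under review for ICLR, 2027.

V. H. de la Peña, M. J. Klass, V. K. de la Peña, A. Ly, L. Neishloss, and F. Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620, 2026.

L. E. Dubins and L. J. Savage. *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.

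F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics*, 24(3):355–360, 1953.

A. A. Gushchin. On pathwise counterparts of Doob's maximal inequalities. arXiv:1410.8264, 2014.

W. M. Koolen, M. F. Pérez-Ortiz, and T. Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.

J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

J. Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

A. Timans, R. Verma, E. Nalisnick, and C. A. Naesseth. On continuous monitoring of risk violations under unknown shift. arXiv:2506.16416, 2025.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

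I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.

## A Related Works

### A.1 Risk Monitoring by Betting

Waudby-Smith & Ramdas (2024) develop products of the form (3) for inference on bounded means. Xu et al. (2024) apply them to prediction sets with actively sampled labels. They use the same control-variate estimator as SAVER, with the null hypothesis in the opposite direction. Timans et al. (2025) use betting processes to monitor risk violations under distribution shift. Our verification of the supermartingale property condenses the calculation in Xu et al. (2024) and Anonymous (2027).

### A.2 Maximal Inequalities and Drift Bounds

The time-uniform bound is due to Ville (1939), and Table 1 lists its usual proofs. The pathwise approach of Gushchin (2014) follows Acciaio et al. (2013).

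The closest classical argument to ours is the switching proof of Neveu (1975), as explained in Section 4. The closest recent work is de la Peña et al. (2026, Theorem 2.1). By telescoping the stopped process, they split the slack in Ville's inequality into residual value, overshoot and predictable decrease. Up to the factor $\alpha$, these are the total slacks in the first, second and third inequalities of (1), respectively. Ming et al. (2026, Lemmas 2.2 and 2.3) use stopped telescoping to extend the inequality to demi-supermartingales. Both papers prove more than is needed here. A normalized distance to the threshold also appears in Koolen et al. (2025), who build an auxiliary supermartingale from it and then apply Ville's inequality.

Our proof of Theorem 2 keeps SAVER's estimate of the logarithmic drift. Summing that drift over no-alarm events is the classical argument of Foster (1953).

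## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Given $\mathcal F_{t-1}$, the proxy $\hat r_t$ is fixed, and the weight $\rho_t\in[0,1/q_{\min}]$ has mean one and is independent of $D_t$. Since $D_t,\hat r_t\in[0,1]$, equation (2) gives

$$\tilde R_t\ge1-\frac1{q_{\min}}=\theta-\frac1{\lambda_{\max}},\qquad\mathbb E_{t-1}\tilde R_t=\mathbb E_{t-1}D_t. \tag{i}$$

As $0\le\lambda_t\le\lambda_{\max}$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}D_t\le\theta$, the bounded factor $B_t$ satisfies $B_t\ge0$ and $\mathbb E_{t-1}B_t\le1$. Hence each $M_t$ is bounded and nonnegative, $\mathbb E_{t-1}M_t\le M_{t-1}$, and $\mathbb EM_t\le M_0=1$.

Let $A_t=\{\alpha M_s<1\text{ for all }0\le s\le t\}\in\mathcal F_t$, so that $A_0$ is the whole space. For $t\ge1$,

$$
\begin{aligned}
\Pr(A_t)&\ge\mathbb E[1-\alpha M_t;A_t]&&\text{since }M_t\ge0,\\
&\ge\mathbb E[1-\alpha M_t;A_{t-1}]&&\text{since }\alpha M_t\ge1\text{ on }A_{t-1}\setminus A_t,\\
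&\ge\mathbb E[1-\alpha M_{t-1};A_{t-1}]&&\text{since }A_{t-1}\in\mathcal F_{t-1}\text{ and }\mathbb E_{t-1}M_t\le M_{t-1}.
\end{aligned}
$$

Repeating the last two steps gives $\Pr(A_t)\ge\mathbb E[1-\alpha M_0;A_0]=1-\alpha$. The events $A_t$ decrease to the event that no alarm ever occurs, which therefore has probability at least $1-\alpha$. □

#### B.1.1 Proof of Corollary 1

*Proof.* Apply Theorem 1 to $M_t(\beta)$ at level $\alpha w_\beta\in(0,1)$, and sum the bounds over $\beta\in\mathcal G$. □

### B.2 Proof of Theorem 2

*Proof.* Let $t\ge t_0$. The sampling rule gives either $q_t=1$ or $\hat r_t\le\theta q_t$. In both cases, (2) yields

$$\tilde R_t\ge(1-1/q_t)\hat r_t\ge-\theta(1-q_{\min}).$$

Also $\tilde R_t\le1/q_{\min}$, because either $\rho_t=0$ or $\rho_t\ge1$. Together with $\bar\lambda\theta(2-q_{\min})\le\frac12$, these bounds give $\frac12\le B_t\le b$.

For $x\ge-\frac12$ we have $\log(1+x)\ge x-x^2$. Indeed, the difference has derivative $x(1+2x)/(1+x)$, so its minimum on this range is its value $0$ at $x=0$. The mean identity in (i) did not use the null hypothesis, so taking $x=B_t-1$ gives

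$$\mathbb E_{t-1}\log B_t\ge\lambda_{\min}\epsilon-\bar\lambda^2\bar v=\delta. \tag{ii}$$

For $t\ge t_0-1$, put $U_t=\log(b/(\alpha M_t))$ and now let $A_t=\{\tau>t\}\in\mathcal F_t$. Primes denote conditioning on $\mathcal F_{t_0-1}$. Each $U_t$ differs by a bounded amount from the finite, $\mathcal F_{t_0-1}$-measurable variable $U_{t_0-1}$, so all conditional expectations below are finite.

For $t\ge t_0$, on $A_{t-1}$ we have $M_t\le bM_{t-1}<b/\alpha$, and hence $U_t\ge0$. Since $U_t=U_{t-1}-\log B_t$, inequality (ii) gives

$$0\le\mathbb E'[U_t;A_t]\le\mathbb E'[U_t;A_{t-1}]\le\mathbb E'[U_{t-1};A_{t-1}]-\delta\,{\Pr}'(A_{t-1}).$$

Sum over $t_0\le t\le n$ and let $n\to\infty$. As $\sum_{t\ge t_0}\mathbf 1_{A_{t-1}}=\tau-t_0+1$, monotone convergence yields

$$\delta\,\mathbb E'[\tau-t_0+1]\le U_{t_0-1}=\log\alpha^{-1}-\log M_{t_0-1}+\log b.$$

The right side is finite, so $\tau<\infty$ almost surely. □

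#### B.2.1 Proof of Corollary 2

*Proof.* Take conditional expectations in $h\,\mathbf 1\{\tau>t_0+h-1\}\le\tau-t_0+1$ and apply Theorem 2. □
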